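\documentclass[twoside,11pt]{article}
\usepackage{amsmath,amsthm,amssymb,algorithm,enumerate,fullpage,natbib}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newcommand{\mb}{\mathbf}
\newcommand{\mbb}{\boldsymbol}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\sgn}{\mathrm{sgn}}

\title{Backtracking without Heredity: Optimal Interaction Regression\\ in Linear Time for Generic Covariate Means}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study sparse regression with interactions when the number of variables $p$ is too large for all pairs to be examined. Methods such as Shah's Backtracking let selected main effects suggest interactions. Their guarantees rest on heredity, on strong main effects, and on a design that does not mask those main effects. We show that all three requirements can be dropped if the covariate means are randomly perturbed. The regression function is fixed and arbitrary, and so is the centred design, subject to a sparse eigenvalue condition.

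For $s$-sparse models in which each variable takes part in a bounded number of pairwise interactions, a modified Backtracking algorithm attains the minimax rate $\sigma^2s\log(p)/n$. Up to powers of $\log n$, it takes time $nps$ and needs $s\log p$ observations. Given logarithmically many groups of observations with independently perturbed means, a second algorithm handles interactions of any fixed order and any pattern, in time linear in $p$ and within logarithmic factors of the minimax rate. Finally, unless the light bulb problem can be solved in nearly linear time, the perturbation is necessary and our pairwise rate depends optimally on its size.
\end{abstract}

\section{Introduction}\label{sec:intro}
Sparse regression with interactions is well understood as a statistical problem. Suppose that $Y_i=f(\mb x_i)+\varepsilon_i$ for $i=1,\ldots,n$, with $N(0,\sigma^2)$ errors, where
\begin{equation}\label{eq:model}
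f(\mb x)=\alpha_0+\sum_{j=1}^p\alpha_jx_j+\sum_{j<k}\theta_{jk}x_jx_k
\end{equation}
has at most $s$ non-zero coefficients. Under a sparse eigenvalue condition, the Lasso \citep{Tib} applied to all main effects and all pairs has squared error of order $\sigma^2s\log(p)/n$ \citep{ZH,BRT}. For $s\le\sqrt p$ this is the minimax rate \citep{RWY}. However, one pass over the pairs costs $np^2$ operations, and for interactions of order $d$ it costs $np^d$.

The usual remedy is to look only at interactions suggested by terms that have already been selected. This can fail in two ways.
\begin{enumerate}[(i)]
\item An interaction may have weak main effects, or none.
\item Even large main effects may be masked, in the sense that their correlation with the response is cancelled by interactions not yet in the model.
\end{enumerate}
We show that neither failure affects the rate of convergence when the covariate means are generic. A hierarchical search can then match the all-pairs Lasso, in time linear in $p$, with no hierarchy assumed of $f$.

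\subsection{Related Work}
Our starting point is the Backtracking method of \citet{Shah}, which enlarges the candidate set along a tree of Lasso paths. That paper exhibits failure (ii) and gives an entry order condition under which all true interactions become candidates. It verifies the condition for Gaussian designs, assuming strong heredity, an irrepresentable condition, a lower bound on the main effects, and $n\gg s_1^8$, where $s_1$ is the number of main effects. \citet{HZ14} and \citet{HFZ} also work under heredity, with Gaussian or symmetric designs.

Without heredity, \citet{YBT} screen all pairs against a residual. The method of \citet{TMS} is subquadratic, with an exponent that depends on the strength of the interaction. The cost of the sketching method of \citet{YSS} grows with the squared Frobenius norm of the $p\times p$ gradient of the empirical loss, which for noisy data is typically of order $\sigma^2p^2/n$. Screening with the squared response \citep{APVZ,KLFL} uses statistics that are quadratic in the coefficients, and so calls for stronger signals.

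It is well known that heredity depends on the origin from which the variables are measured \citep{Pei,HZ17}. The idea of exploiting this through a random perturbation belongs to smoothed analysis \citep{ST}, and the closest earlier results come from that literature. \citet{KST} learn decision trees and related classes under perturbed product distributions by growing a set of monomials. \citet{CMM} treat juntas and single-index models under randomly shifted product distributions, and \citet{CK} treat juntas under Markov random fields with a perturbed external field. \citet{AM} learn juntas from several differently biased product distributions. These papers establish efficient learnability for particular families of designs. We know of no earlier result giving the minimax rate and a nearly optimal sample size in time linear in $p$ for general dependent designs, with or without heredity.

\subsection{Outline of the Idea}
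Suppose a pair becomes a candidate as soon as either of its variables is noticed. Then an interaction of size $\theta$ is missed only if two correlations are small at once. At threshold $\lambda$, this should have probability of order $(\lambda/\theta)^2$. Missing the interaction costs $\theta^2$, so the expected cost is of order $\lambda^2$ whatever the value of $\theta$. This is what the Lasso pays for each coefficient in any case.

The difficulty is that the candidate sets depend on the same means whose randomness we wish to use. We deal with this by continuing old solution paths alongside new ones, as Backtracking does, and by randomising the thresholds. If a pair stays masked far down an old path, its two means are confined to a very small region, and the randomised decisions barely distinguish between points of that region. On the event that the pair is missed, the search therefore behaves as if it were independent of those two means. The use of noise to limit adaptivity comes from differential privacy \citep{DR,Dwork}. The new step is to let the old paths supply the neighbourhood on which stability is required.

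\subsection{Organisation of the Paper}
Section~\ref{sec:motivation} gives a motivating example. Section~\ref{sec:lasso} describes the algorithm for pairwise interactions, and Section~\ref{sec:higher} the algorithm for higher orders. Section~\ref{sec:theory} states the results, which are discussed in Section~\ref{sec:discussion} and proved in the appendix.

\section{Motivation}\label{sec:motivation}
Let $z_1,z_2$ have mean zero, variance one and correlation $r\in(-1,1)$, with $\E z_1^2z_2=\E z_1z_2^2=\tau\ne0$. Put $x_j=z_j+\mu_j$ and $f=\theta x_1x_2$. In the centred variables, $f$ has main effects $\theta\mu_2$ and $\theta\mu_1$, and
\[
\mathrm{Cov}(f,z_1)=\theta(\tau+\mu_2+r\mu_1),\qquad \mathrm{Cov}(f,z_2)=\theta(\tau+\mu_1+r\mu_2).
\]
At $\mu_1=\mu_2=-\tau/(1+r)$, strong heredity holds and yet both covariances vanish. Heredity alone therefore does not make the interaction visible. On the other hand, the means for which both covariances lie in $[-\lambda,\lambda]$ form a parallelogram of area only $4\lambda^2/\{\theta^2(1-r^2)\}$.

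Two things prevent this calculation from settling the problem. First, interactions that have not been fitted act as noise, so a single screening step cannot work at a threshold as low as $\sigma\sqrt{\log(p)/n}$ when the signal is strong. We must alternate between searching and refitting. Second, each refit moves the parallelogram, by an amount depending on which terms were selected, and hence on $(\mu_1,\mu_2)$. A small region that moves in response to a point may contain that point with high probability. The algorithm below is designed to rule this out.

\section{Delayed Backtracking with the Lasso}\label{sec:lasso}
\subsection{The Base Procedure}
Write $\mb x_i=\mb z_i+\mbb\mu$, where $\sum_i\mb z_i=\mb 0$. A \emph{term} is a non-empty set $v\subseteq\{1,\ldots,p\}$, here of size at most two. We write $j$ for $\{j\}$ and $\mb z^v$ for $\prod_{j\in v}z_j$. Let $\mb X$ be the matrix whose column $\mb X_v$ is the centred version of $(\mb z_i^v)_{i=1}^n$. Its columns are formed only when needed. After centring $\mb Y$ and $\mbb\varepsilon$, model \eqref{eq:model} becomes
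\begin{equation}\label{eq:centred}
\mb Y=\mb X\mbb\beta^*+\mbb\varepsilon,\qquad \beta^*_{\{j,k\}}=\theta_{jk},\qquad \beta_j^*=\alpha_j+\sum_k\theta_{jk}\mu_k,
\end{equation}
where $\theta_{kj}=\theta_{jk}$ and $\theta_{jj}=0$. With $\|\cdot\|_n^2=\|\cdot\|_2^2/n$, define the Lasso objective and the \emph{score} of term $v$ by
\[
Q_\lambda(\mb b)=\tfrac12\|\mb Y-\mb X\mb b\|_n^2+\lambda\|\mb b\|_1,\qquad g_v(\mb b)=\tfrac1n\mb X_v^T(\mb Y-\mb X\mb b).
\]
Let $\hat{\mbb\beta}(\lambda,C)$ minimise $Q_\lambda$ over vectors supported on a candidate set $C$. By the KKT conditions, its scores on $C$ lie in $[-\lambda,\lambda]$, and equal $\lambda\,\sgn(\hat\beta_v)$ when $\hat\beta_v\ne0$.

The algorithm takes a final penalty $\lambda$, a number of rounds $T$, a delay $L$, and the constant $\kappa$ of condition A1 below. It uses the grid $\lambda_t=2^{T-t}\lambda$. So that we can count operations, we specify the path algorithm, which is the proximal gradient homotopy of \citet{XZ}. Start from $\mb b=\mb 0$. For $i=1,\ldots,t$ in turn, perform $N=\lceil4\kappa^2\log(2n4^L)\rceil$ times the simultaneous update
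\begin{equation}\label{eq:update}
b_v\leftarrow\mathrm{soft}\big(b_v+g_v(\mb b)/\kappa,\ \lambda_i/\kappa\big),\qquad v\in C,
\end{equation}
where $\mathrm{soft}(y,a)=\sgn(y)(|y|-a)_+$. Call the result $\tilde{\mbb\beta}(\lambda_t,C)$.

\subsection{The Algorithm}
For a set of variables $R$, let $C(R)$ consist of all main effects and all pairs with at least one member in $R$. This rule is suggested in \citet[Section 4.4]{Shah}, following \citet{Fri}. The sets $R_t$ in Algorithm~\ref{alg:delay} play the part of Shah's ever active set.

\begin{algorithm}
\caption{Delayed Backtracking}\label{alg:delay}
Set $R_t=\emptyset$ for all $t\le0$. For $t=1,\ldots,T$:
\begin{enumerate}
\item Compute the \emph{new fit} $\tilde{\mbb\beta}(\lambda_t,C(R_{t-1}))$ and the \emph{old fit} $\tilde{\mbb\beta}(\lambda_t,C(R_{t-1-L}))$.
\item For each of the two fits, and each of its candidates $v$, independently draw $\zeta\sim N(0,1/(1024T))$. Let $\xi$ be the point of $[1/2,3/4]$ nearest to $5/8+\zeta$. \emph{Flag} $v$ if its score in that fit exceeds $\xi\lambda_t$ in absolute value.
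\item Form $R_t$ by adding to $R_{t-1}$ every variable that occurs in a flagged term.
\end{enumerate}
Return $\tilde{\mbb\beta}=\tilde{\mbb\beta}(\lambda_T,C(R_T))$.
\end{algorithm}

The two fits have different jobs. The old fit finds interactions that are not much weaker than their neighbours. The new fit ensures that the remaining interactions matter little.

\section{Backtracking for Higher-order Interactions}\label{sec:higher}
Now let $f$ be a multilinear polynomial of degree at most $d$, and allow terms of size up to $d$. Suppose that the data come in $K$ groups of size $n_0=n/K$, such as study centres, which share $f$ but have different covariate means. Each round can then use a new group, and no delay is needed.

For a set of terms $A$, let $\mathcal I(A)$ be the set of terms outside $A$ all of whose non-empty proper subsets lie in $A$. This is the rule used by \citet{Shah}, and $\mathcal I(A)$ includes every main effect not in $A$. Algorithm~\ref{alg:groups} combines it with least squares.

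\begin{algorithm}
\caption{Backtracking over groups}\label{alg:groups}
Fix a positive integer $\ell$ and set $A_0=\emptyset$. For $t=1,\ldots,K-1$, using only group $t$:
\begin{enumerate}
\item Regress the response on an intercept and the monomials $\mb x^u$, $u\in A_{t-1}$, giving residuals $r_i$.
\item Form $A_t$ by adding to $A_{t-1}$ the $\ell$ terms $v\in\mathcal I(A_{t-1})$ with the largest values of $|\sum_i\mb x_i^vr_i|$, or all of $\mathcal I(A_{t-1})$ if it has fewer than $\ell$ members.
\end{enumerate}
Return the least squares fit $\hat f$ in group $K$ on an intercept and the monomials in $A_{K-1}$.
\end{algorithm}

Every interaction in $\mathcal I(A)$ is a union of two members of $A$, so $|\mathcal I(A)|\le p+|A|^2$. For fixed $d$, the algorithm therefore uses $O(np+nK^2\ell^2)$ operations.

\section{Theoretical Properties}\label{sec:theory}
We write $\lesssim$ for inequality up to a factor depending only on $\kappa$ and $d$, and use $O(\cdot)$ in operation counts in the same sense. A design matrix $\mb X$ with at least $m$ rows satisfies the \emph{sparse Riesz condition} of order $m$ \citep{ZH}, with constant $\kappa\ge1$, if
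\begin{equation}\label{eq:src}
\kappa^{-1}\|\mb b\|_2^2\le\|\mb X\mb b\|_n^2\le\kappa\|\mb b\|_2^2\quad\text{whenever $\mb b$ has at most $m$ non-zero entries.}
\end{equation}

\subsection{A Single Sample}
Consider model \eqref{eq:centred} with $f$, the $\mb z_i$ and $\mbb\varepsilon$ fixed. Let $S^*$ consist of the non-empty subsets of the monomials of $f$, and put $s=|S^*|\ge1$. Then $S^*$ contains the support of $\mbb\beta^*$ for every $\mbb\mu$, and $s$ is at most three times the number of monomials. Let $\Delta\ge1$ bound the number of interactions in which any one variable takes part. We assume the following.
\begin{itemize}
\item[A1.] $\mb X$ satisfies the sparse Riesz condition of order $m$.
\item[A2.] $\mu_1,\ldots,\mu_p$ are independent, with densities bounded by $1/\rho$, where $0<\rho\le1$.
\item[A3.] $\|\mb X^T\mbb\varepsilon\|_\infty/n\le\lambda/4$, $T\ge\log_2n$, and $\|\mbb\beta^*\|_2\le2^T\lambda$ almost surely.
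\end{itemize}
A1 allows main effects and interactions to be correlated, as in Section~\ref{sec:motivation}, since $\kappa$ may be any constant. Suppose, for example, that the rows are i.i.d.\ with bounded entries, and that the covariance matrix of the centred variables and their pairwise products has eigenvalues in $[2/\kappa,\kappa/2]$. By Theorem 1.1 of \citet{BDJR}, A1 then holds with high probability once $n$ exceeds a constant multiple of $m\log^2(m)\log p$. (Centring by sample means changes $\|\mb X\mb b\|_n$ by only $O_P(\sqrt{m\log(p)/n})\|\mb b\|_2$.)

A2 holds if an arbitrary vector of means is perturbed uniformly over a cube of side $\rho$. The first part of A3 is the usual requirement on the penalty. For i.i.d.\ $N(0,\sigma^2)$ errors independent of $\mbb\mu$, it holds with probability at least $1-1/p$ when $\lambda=4\sigma\sqrt{6\kappa\log(p)/n}$, and we may condition on the errors. The rest of A3 allows $T=O(\log n)$ whenever $\|\mbb\beta^*\|_2/\sigma$ is at most polynomial in $n$.

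\begin{thm}\label{thm:main}
There are constants $c_1,c_2$, depending only on $\kappa$, such that the following holds for every $\delta\in(0,1)$. Let $L=\lceil\log_2(c_1\Delta T^2)\rceil$, and assume A1--A3 with
\[
m=\left\lceil\frac{c_2\,s\,\Delta^3T^5}{\rho^2\delta}\right\rceil .
\]
With probability at least $1-\delta$ over $\mbb\mu$ and the thresholds, Algorithm~\ref{alg:delay} uses $O(npmT^4)$ operations and
\[
\|\tilde{\mbb\beta}-\mbb\beta^*\|_2^2+\|\mb X(\tilde{\mbb\beta}-\mbb\beta^*)\|_n^2\lesssim\frac{\Delta\,s\lambda^2}{\rho^2\delta}.
\]
\end{thm}

For fixed $\Delta$, $\rho$ and $\delta$, the error is of order $\sigma^2s\log(p)/n$, with no further logarithmic factor. This is still the minimax rate, because the means have no effect on the submodel without interactions. Up to powers of $\log n$, the running time is $nps$, and the random designs above need $s\log p$ observations. There is no heredity, irrepresentable or minimal signal condition. The theorem also implies that $C(R_T)$ contains every interaction whose squared coefficient exceeds the error bound.

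\subsection{Several Groups}
In the setting of Section~\ref{sec:higher}, define $S^*$ and $s$ as before. Write the covariates in group $t$ as $\mb x_i^{(t)}=\mb z_i^{(t)}+\mbb\mu^{(t)}$, where the $\mb z_i^{(t)}$ are fixed and need not be centred.

For $d\ge3$, monomials in correlated variables can be badly conditioned, so we allow a change of basis. For any constants $\eta_w$ with $\eta_\emptyset=1$, put
\[
P_v(\mb z)=\sum_{u\subseteq v}\eta_{v\setminus u}\,\mb z^u .
\]
This family includes the monomials about any point. It also includes the Wick (Hermite) products of a Gaussian vector, whose covariance matrix is well conditioned whenever that of the vector is. The algorithm does not need to know the $\eta_w$. The change of basis is triangular, so $f=a_\emptyset+\sum_{v\in S^*}a_vP_v$. Write $\mb a=(a_v)_{v\in S^*}$, and let $\mb X^{(t)}$ have as its columns the centred vectors $(P_v(\mb z_i^{(t)}))_{i=1}^{n_0}$, $1\le|v|\le d$.
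\begin{itemize}
\item[B1.] Each $\mb X^{(t)}$ satisfies the sparse Riesz condition of order $K\ell+s$.
\item[B2.] The $\mu_j^{(t)}$ are independent and symmetric, with variance $\rho^2\in(0,1]$ and fourth moment at most $9\rho^4$. The errors are i.i.d.\ $N(0,\sigma^2)$ and independent of the means.
\end{itemize}

\begin{thm}\label{thm:groups}
There are constants $c_3,c_4>0$, depending only on $\kappa$ and $d$, such that if $\ell\ge c_3s\rho^{2-2d}$ and B1--B2 hold, then Algorithm~\ref{alg:groups} satisfies
\[
\E\bigg[\sum_{v\in S^*\setminus A_{K-1}}a_v^2+\frac1{n_0}\sum_{i=1}^{n_0}\big\{\hat f(\mb x_i^{(K)})-f(\mb x_i^{(K)})\big\}^2\bigg]\lesssim e^{-c_4K}\|\mb a\|_2^2+\frac{\sigma^2\ell(K+\log p)}{n_0}.
\]
\end{thm}

Take $\rho$ fixed, $n\le p$, and $\|\mb a\|_2/\sigma$ at most polynomial in $n$. With $\ell$ and $K$ suitable multiples of $s$ and $\log n$, the error is of order $\sigma^2s\log(p)\log(n)/n$ and the running time is $O(np+ns^2\log^2n)$. This holds for every fixed order $d$, with no restriction on the pattern of interactions.

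\subsection{A Lower Bound}
In the light bulb problem of \citet{LV}, we may draw independent vectors $\mb U\in\{-1,1\}^p$ with mass function $2^{-p}(1+rU_jU_k)$, and must find the pair $\{j,k\}$, which is uniformly random. Subquadratic algorithms exist \citep{GV,KKK,Alman}, but the exponents of these algorithms would be at least $4/3$ even with optimal matrix multiplication. We use the following unproved hypothesis, with arithmetic and draws from standard distributions at unit cost.
\begin{quote}
\textbf{The light bulb hypothesis.} There are $r,\gamma\in(0,1)$ such that every randomised algorithm running in time $O(p^{1+\gamma})$ finds the pair with probability less than $2/3$ for all large $p$.
\end{quote}
Let $x_{ij}=U_{ij}+\mu_j$, with independent uniform signs $U_{ij}$ and independent $\mu_j$ uniform on $[-\rho/2,\rho/2]$, where $0\le\rho\le1$. Let $f=\theta\sum_{l=1}^{s_0}x_{j_l}x_{k_l}$ for $s_0$ disjoint pairs chosen uniformly at random, and let the errors be i.i.d.\ $N(0,\sigma^2)$. The parameters may be any efficiently computable functions of $p$. For $\rho>0$, and conditionally on the signs, the sample means satisfy A2, and we have $\Delta=1$ and $s=3s_0$.

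\begin{thm}\label{thm:lower}
Assume the light bulb hypothesis, and let $c=\min(r,\sqrt\gamma)/4$. Suppose that $s_0\le n\le p^{\gamma/4}$ and
\[
\theta^2=c^2\sigma^2\min\left\{\frac{1}{\log p},\ \frac{\log p}{n\rho^2}\right\}.
\]
Any estimator $\tilde{\mbb\beta}$ whose non-zero entries are listed in time $O(p^{1+\gamma/2})$ has $\|\tilde{\mbb\beta}-\mbb\beta^*\|_2^2\ge s_0\theta^2/2$ with probability tending to one as $p\to\infty$.
\end{thm}

At $\rho=0$ the lower bound does not decrease with $n$, so some perturbation is needed. For $\rho\ge\log(p)/\sqrt n$ it is of order $\sigma^2s\log(p)/(n\rho^2)$. Where both theorems apply in this range, the rate in Theorem~\ref{thm:main} is therefore optimal among nearly linear time algorithms, jointly in $\sigma$, $s$, $p$, $n$ and $\rho$.

\section{Discussion}\label{sec:discussion}
Hierarchical searches are usually justified by a belief that the regression function is hierarchical. Our results give a justification that applies to functions with no such structure. For a fixed function and a fixed centred design, few values of the covariate means hide a substantial part of the signal from a suitably organised search.

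Several questions remain. We do not know whether the powers of $\Delta$ in Theorem~\ref{thm:main} are necessary, or whether the original deterministic Backtracking algorithm has a comparable guarantee. For $d\ge3$ our result needs several groups, and the best rate attainable in linear time from one sample is open. Translation is natural for continuous measurements, whereas covariates such as genotypes call for a perturbation that also changes the centred design. Finally, our constants are chosen for ease of proof, and we make no claim about numerical performance.

\appendix

\section{Proof of Theorem~\ref{thm:main}}
The first two lemmas are deterministic, and follow arguments of \citet{BRT} and \citet{XZ}. For $\mb e=\mb b-\mbb\beta^*$ we have
\begin{equation}\label{eq:excess}
Q_{\lambda'}(\mb b)-Q_{\lambda'}(\mbb\beta^*)=\tfrac12\|\mb X\mb e\|_n^2-\tfrac1n\mbb\varepsilon^T\mb X\mb e+\lambda'(\|\mb b\|_1-\|\mbb\beta^*\|_1).
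\end{equation}
We call this the \emph{excess} of $\mb b$ at $\lambda'$.

\begin{lem}\label{lem:basic}
Let $\lambda'\ge\lambda$, $q\ge s$ and $m\ge320\kappa^2q$. If $\mb b$ has excess at most $q\lambda'^2$ at $\lambda'$, then
\[
\|\mb X\mb e\|_n^2\le20\kappa q\lambda'^2,\qquad\|\mb e\|_1\le10\kappa q\lambda',\qquad\|\mb e\|_2^2\le36\kappa^2q\lambda'^2,
\]
and fewer than $320\kappa^2q$ terms have $|g_v(\mb b)|>\lambda'/2$.
\end{lem}
\begin{proof}
Since $\|\mb b\|_1-\|\mbb\beta^*\|_1\ge\|\mb e\|_1-2\|\mb e_{S^*}\|_1$, equation \eqref{eq:excess} and A3 give
\[
\tfrac12\|\mb X\mb e\|_n^2+\tfrac34\lambda'\|\mb e\|_1\le q\lambda'^2+2\lambda'\sqrt q\,\|\mb e\|_2.
\]
Split $\mb e$ into blocks of $m$ entries in decreasing order of magnitude. The $\ell_2$-norms of all blocks but the first sum to at most $\|\mb e\|_1/\sqrt m$. Applying \eqref{eq:src} to each block,
\[
\|\mb e\|_2\le\sqrt\kappa\,\|\mb X\mb e\|_n+\frac{2\kappa}{\sqrt m}\|\mb e\|_1\le\sqrt\kappa\,\|\mb X\mb e\|_n+\frac{\|\mb e\|_1}{8\sqrt q}.
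\]
Substituting, and using $2\lambda'\sqrt{\kappa q}\,\|\mb X\mb e\|_n\le4\kappa q\lambda'^2+\|\mb X\mb e\|_n^2/4$, we obtain
$\tfrac14\|\mb X\mb e\|_n^2+\tfrac12\lambda'\|\mb e\|_1\le5\kappa q\lambda'^2$. The three bounds follow.

If $J$ is a non-empty set of at most $m$ terms with $|g_v(\mb b)|>\lambda'/2$, then
\[
|J|\lambda'^2/16<\|\mb X_J^T\mb X\mb e/n\|_2^2\le\kappa\|\mb X\mb e\|_n^2 .
\]
Hence $|J|<320\kappa^2q\le m$, which proves the last claim.
\end{proof}

For a set of variables $R$, the part of the signal outside $C(R)$ has squared norm
\[
W(R)=\sum_{j<k:\ j,k\notin R}\theta_{jk}^2 .
\]
Define
\[
w=160\kappa^2s\Delta/\rho^2,\qquad B=2T4^{L+1}w/\delta,
\]
and call $R$ \emph{$t$-regular} if $W(R)\le B\lambda_t^2$. For a given $R$, this property does not depend on $\mbb\mu$, and it passes to supersets. The constant $c_1$ will be taken sufficiently large. We then choose $c_2$ so that $m\ge10^5\kappa^4B$.

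\begin{lem}\label{lem:path}
Let $1\le t\le T$, let $R$ be $t$-regular and put $C=C(R)$. Then $\hat{\mbb\beta}(\lambda_t,C)$ is unique, and
\[
\|\mb X\{\tilde{\mbb\beta}(\lambda_t,C)-\hat{\mbb\beta}(\lambda_t,C)\}\|_n\le2^{-L}\lambda_t .
\]
Both vectors have excess at most $s\lambda_t^2+\kappa W(R)$ at $\lambda_t$. For each of them, at most $m/100$ terms have a score exceeding $\lambda_t/2$ in absolute value.
\end{lem}
\begin{proof}
Let $q_0=2\kappa B$ and $q_1=65\kappa q_0$, and fix $1\le i\le t$. By \eqref{eq:excess}, the restriction of $\mbb\beta^*$ to $C$ has excess at most $\kappa W(R)/2$ at $\lambda_i$. So does $\hat{\mbb\beta}=\hat{\mbb\beta}(\lambda_i,C)$. By Lemma~\ref{lem:basic} with $q=q_0$ and the KKT conditions, $\hat{\mbb\beta}$ has at most $320\kappa^2q_0\le m/100$ non-zero entries. All Lasso solutions have the same fitted values, so uniqueness follows from \eqref{eq:src}.

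Suppose that $\mb b$ enters stage $i$ with at most $m/2$ non-zero entries, and with excess at most $q_0\lambda_{i-1}^2$ at $\lambda_{i-1}$. This holds for $i=1$, since the excess of $\mb 0$ is at most $\kappa\|\mbb\beta^*\|_2^2/2\le\kappa\lambda_0^2/2$. By Lemma~\ref{lem:basic}, the excess of $\mb b$ at $\lambda_i$ is at most
$\tfrac12\|\mb X\mb e\|_n^2+\tfrac54\lambda_i\|\mb e\|_1\le q_1\lambda_i^2$.

Let $\mb b^+$ be the result of the update \eqref{eq:update}. If $b_v^+\ne0$, then $|g_v(\mb b)|>\lambda_i/2$ or $|b_v|>\lambda_i/(2\kappa)$. By Lemma~\ref{lem:basic}, the number of such $v$ is at most $320\kappa^2q_1+s+20\kappa^2q_1\le m/2$. Thus \eqref{eq:src} applies to $\mb b^+-\mb b$. Now $\mb b^+$ minimises the sum of the penalty, the linearisation of the loss at $\mb b$, and $\frac\kappa2\|\cdot-\mb b\|_2^2$. Hence, for every $\mb b'$ supported on $C$,
\[
Q_{\lambda_i}(\mb b^+)\le Q_{\lambda_i}(\mb b')+\tfrac\kappa2\|\mb b'-\mb b\|_2^2 .
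\]
Taking $\mb b'=\mb b$ shows that the bounds on the excess and the support persist throughout the stage.

Write $\Gamma(\mb b)=Q_{\lambda_i}(\mb b)-Q_{\lambda_i}(\hat{\mbb\beta})$. The KKT conditions give
\begin{equation}\label{eq:gap}
\Gamma(\mb b)\ge\tfrac12\|\mb X(\mb b-\hat{\mbb\beta})\|_n^2\ge\|\mb b-\hat{\mbb\beta}\|_2^2/(2\kappa).
\end{equation}
Taking $\mb b'=\mb b+(\hat{\mbb\beta}-\mb b)/(2\kappa^2)$ and using convexity, we obtain $\Gamma(\mb b^+)\le\{1-1/(4\kappa^2)\}\Gamma(\mb b)$. At the start of the stage,
$\Gamma(\mb b)\le q_1\lambda_i^2+\frac54\lambda_i\|\hat{\mbb\beta}-\mbb\beta^*\|_1\le2q_1\lambda_i^2\le n\lambda_i^2$.
After $N$ updates, therefore, $\Gamma(\mb b)\le4^{-L}\lambda_i^2/2$, and the excess is at most $s\lambda_i^2+\kappa W(R)\le q_0\lambda_i^2$. This completes the induction. The remaining claims follow from \eqref{eq:gap} and Lemma~\ref{lem:basic}.
\end{proof}

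The computed and exact scores in Lemma~\ref{lem:path} differ by at most $\sqrt\kappa\,2^{-L}\lambda_t$, which is less than $\lambda_t/4$ when $c_1$ is large. So, for a fit in round $t$ based on a $t$-regular set,
\begin{equation}\label{eq:unflagged}
\text{every unflagged term has coefficient zero in the exact Lasso solution.}
\end{equation}

Let $\mbb\theta_j=(\theta_{jk})_{k=1}^p$ and $h=576\kappa^3$. Call a pair with $\theta_{jk}\ne0$ \emph{heavy} if
\[
h\Delta\,\theta_{jk}^2\ge\max(\|\mbb\theta_j\|_2^2,\|\mbb\theta_k\|_2^2).
\]
For the next three lemmas, fix a heavy pair $\{j,k\}$ and condition on all the means except $\mbb\nu=(\mu_j,\mu_k)$. We regard $\mbb\beta^*$, $\mb Y$ and the fits as functions of $\mbb\nu$ on $\mathcal D=\{\mbb\nu:\|\mbb\beta^*(\mbb\nu)\|_2\le\lambda_0\}$. Define the \emph{masked region}
\[
\mathcal M_t(R)=\{\mbb\nu\in\mathcal D:\hat\beta_j(\lambda_t,C(R))=\hat\beta_k(\lambda_t,C(R))=0\}
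\]
if $R$ is $t$-regular, and put $\mathcal M_t(R)=\emptyset$ otherwise.

\begin{lem}\label{lem:window}
If $\mbb\nu,\mbb\nu'\in\mathcal M_t(R)$, then
\[
\|\mbb\nu-\mbb\nu'\|_2\le\frac{3\kappa\sqrt\Delta\,\lambda_t}{|\theta_{jk}|},\qquad\|\mbb\beta^*(\mbb\nu)-\mbb\beta^*(\mbb\nu')\|_2\le3\kappa\sqrt{2h}\,\Delta\lambda_t .
\]
\end{lem}
\begin{proof}
Let $\hat{\mbb\beta},\hat{\mbb\beta}'$ be the two exact solutions, with score vectors $\mb g,\mb g'$. The vector
\[
\mb e=\{\mbb\beta^*(\mbb\nu)-\hat{\mbb\beta}\}-\{\mbb\beta^*(\mbb\nu')-\hat{\mbb\beta}'\}
\]
has at most $m$ non-zero entries, and $\mb g-\mb g'=\mb X^T\mb X\mb e/n$. Hence
\[
\kappa^{-1}\|\mb e\|_2^2\le\sum_ve_v(g_v-g_v').
\]
Let $J$ be the set of main effects of the variables that interact with $j$ or $k$, so that $|J|\le2\Delta$. Outside $J$ the two true coefficient vectors agree. There $e_v=-(\hat\beta_v-\hat\beta_v')$, and the summand is at most zero by the KKT conditions. On $J$, which lies in $C(R)$, we have $|g_v-g_v'|\le2\lambda_t$. It follows that $\|\mb e\|_2\le2\kappa\sqrt{2\Delta}\,\lambda_t$.

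Both solutions vanish at $j$ and $k$, so \eqref{eq:centred} gives $e_j=\theta_{jk}(\nu_2-\nu_2')$ and $e_k=\theta_{jk}(\nu_1-\nu_1')$. This proves the first bound. For the second, heaviness gives
\[
\|(\nu_1-\nu_1')\mbb\theta_j+(\nu_2-\nu_2')\mbb\theta_k\|_2\le\sqrt{2h\Delta}\,|\theta_{jk}|\,\|\mbb\nu-\mbb\nu'\|_2. \qedhere
\]
\end{proof}

For an increasing sequence $R_{<t}=(R_1,\ldots,R_{t-1})$, let $\Pi_t^{\mbb\nu}(\cdot\mid R_{<t})$ be the law of $R_t$ when round $t$ is run from this history with means $\mbb\nu$.

\begin{lem}\label{lem:stable}
Let $t\ge1$ and $t+L\le T$. Suppose that $R_{t-1-L}$ is $t$-regular and that $\mbb\nu,\mbb\nu'\in\mathcal M_{t+L}(R_{t-1})$. Then, for every collection $\mathcal E$ of sets of variables,
\[
\Pi_t^{\mbb\nu}(\mathcal E\mid R_{<t})\le e^{1/T}\,\Pi_t^{\mbb\nu'}(\mathcal E\mid R_{<t})+5e^{-7T}.
\]
\end{lem}
\begin{proof}
Lemma~\ref{lem:path} applies to both fits of round $t$. Let $J$ index those combinations of a fit and one of its candidates whose absolute score exceeds $\lambda_t/2$ under $\mbb\nu$ or under $\mbb\nu'$. Nothing outside $J$ can be flagged in either case, and $|J|\le m\le2^T$. Let $\mb y,\mb y'\in\R^J$ be the absolute scores divided by $\lambda_t$.

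The exact Lasso residual is the projection of $\mb Y$ on to the convex set $\{\mb r:\|\mb X_C^T\mb r\|_\infty\le n\lambda_t\}$, so it is a 1-Lipschitz function of $\mb Y$. By \eqref{eq:src} and Lemma~\ref{lem:path},
\[
\|\mb y-\mb y'\|_2\le\sqrt2\,\big\{\kappa\|\mbb\beta^*(\mbb\nu)-\mbb\beta^*(\mbb\nu')\|_2/\lambda_t+2\sqrt\kappa\,2^{-L}\big\}.
\]
Lemma~\ref{lem:window}, applied at $\lambda_{t+L}=2^{-L}\lambda_t$, shows that this is $\lesssim\Delta2^{-L}$. It is thus at most $1/(256T^2)$ when $c_1$ is large.

Except with probability $|J|e^{-8T}\le e^{-7T}$, every $\zeta$ indexed by $J$ lies in $[-1/8,1/8]$. In that case the flags are the coordinates at which $\mb y-\mbb\zeta$ exceeds $5/8$, and similarly for $\mb y'$. Under the law of $\mb y-\mbb\zeta$, its log-likelihood ratio against the law of $\mb y'-\mbb\zeta$ is $N(a^2/2,a^2)$, where
\[
a=32\sqrt T\,\|\mb y-\mb y'\|_2\le1/(8T^{3/2}).
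\]
It exceeds $1/T$ with probability at most $\exp\{-1/(8T^2a^2)\}\le e^{-8T}$. Hence
\[
\Pi_t^{\mbb\nu}(\mathcal E\mid R_{<t})\le e^{-7T}+e^{-8T}+e^{1/T}\{\Pi_t^{\mbb\nu'}(\mathcal E\mid R_{<t})+e^{-7T}\}. \qedhere
\]
\end{proof}

Let $\Omega_t$ be the event that $R_{i-1-L}$ is $i$-regular for all $1\le i\le t$. For $t\le0$ this is the whole space. The next lemma is the main step. It shows that the adaptive choice of candidates costs essentially only a factor of $e$.

\begin{lem}\label{lem:key}
For $1\le t\le T$,
\[
\pr(\Omega_t\cap\{j,k\notin R_t\})\le\frac{77\kappa^2\Delta\lambda_t^2}{\rho^2\theta_{jk}^2}+4^{-T}.
\]
\end{lem}
\begin{proof}
Let $t'=\max(t-1-L,0)$. Call an increasing sequence $(R_1,\ldots,R_{t'})$ \emph{admissible for $\mbb\nu$} if
\[
\mbb\nu\in\mathcal M_i(R_{i-1-L})\quad\text{for } i=1,\ldots,t.
\]
On the event in the lemma, none of the old fits up to round $t$ flags $j$ or $k$. By \eqref{eq:unflagged}, the sequence produced by the algorithm is then admissible for the true $\mbb\nu$.

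We construct a law on sequences that does not depend on $\mbb\nu$. For each $1\le i\le t'$ and each $R$, fix a point $\mbb\nu_i(R)\in\mathcal M_{i+L}(R)$, or any point of $\mathcal D$ if that region is empty. Let $\pr^\circ$ be the law with transition probabilities
\[
\Pi_i^\circ(\cdot\mid R_{<i})=\Pi_i^{\mbb\nu_i(R_{i-1})}(\cdot\mid R_{<i}).
\]
Now fix $\mbb\nu\in\mathcal D$ and put $\bar\Pi_i=\min(\Pi_i^{\mbb\nu},e^{1/T}\Pi_i^\circ)$, the minimum being taken between mass functions. Suppose that $i\le t'$ and that $R_{<i}$ begins a sequence admissible for $\mbb\nu$. Then $R_{i-1-L}$ is $i$-regular. Since $i+L\le t$, both $\mbb\nu$ and $\mbb\nu_i(R_{i-1})$ lie in $\mathcal M_{i+L}(R_{i-1})$. By Lemma~\ref{lem:stable}, $(\Pi_i^{\mbb\nu}-\bar\Pi_i)(\cdot\mid R_{<i})$ therefore has total mass at most $5e^{-7T}$.

Sum the identity
\[
\prod_{i=1}^{t'}\Pi_i^{\mbb\nu}=\prod_{i=1}^{t'}\bar\Pi_i+\sum_{i=1}^{t'}\Big(\prod_{l<i}\bar\Pi_l\Big)(\Pi_i^{\mbb\nu}-\bar\Pi_i)\Big(\prod_{l>i}\Pi_l^{\mbb\nu}\Big)
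\]
over the admissible sequences. This gives
\[
\pr(\Omega_t\cap\{j,k\notin R_t\}\mid\mbb\nu)\le e\,\pr^\circ\{\mbb\nu\in\mathcal M_t(R_{t'})\}+5Te^{-7T}.
\]
The last term is at most $4^{-T}$. Integrate over $\mbb\nu$, whose density is at most $\rho^{-2}$, and exchange the integral with the finite sum defining $\pr^\circ$. By Lemma~\ref{lem:window}, each $\mathcal M_t(R)$ lies in a disc of area $9\pi\kappa^2\Delta\lambda_t^2/\theta_{jk}^2$. The result follows since $9\pi e<77$.
\end{proof}

\paragraph{Proof of Theorem~\ref{thm:main}.}
The bound in Lemma~\ref{lem:key} does not involve the other means, so it holds unconditionally. Write $W_t=W(R_t)$.

On $\Omega_t$, consider the exact solution corresponding to the new fit of round $t$. By \eqref{eq:unflagged}, it gives coefficient zero to every pair with a member outside $R_t$. Lemmas~\ref{lem:basic} and~\ref{lem:path} then yield
\[
\sum_{j\notin R_t}\|\mbb\theta_j\|_2^2\le2\|\hat{\mbb\beta}(\lambda_t,C(R_{t-1}))-\mbb\beta^*\|_2^2\le72\kappa^3(W_{t-1}+s\lambda_t^2).
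\]
An interacting pair that is not heavy has a member $j$ with $\theta_{jk}^2<\|\mbb\theta_j\|_2^2/(h\Delta)$, and each $j$ lies in at most $\Delta$ interacting pairs. Since $h=8\cdot72\kappa^3$, on $\Omega_t$ we have
\[
W_t\le\tfrac18(W_{t-1}+s\lambda_t^2)+\sum_{\{j,k\}\text{ heavy}}\theta_{jk}^2\,1\{j,k\notin R_t\}.
\]
Put $w_t=\E(W_t1_{\Omega_t})/\lambda_t^2$. By A3, $\sum_{j<k}\theta_{jk}^2\le4^T\lambda^2$, so $w_t\le1$ for $t\le0$. For $1\le t\le T$, Lemma~\ref{lem:key} gives
\[
w_t\le\tfrac12w_{t-1}+\tfrac s8+77\kappa^2s\Delta/\rho^2+1\le\tfrac12w_{t-1}+\tfrac12w.
\]
Hence $w_t\le w$ for all $t\le T$. By Markov's inequality,
\[
\pr(\Omega_{t-1}\setminus\Omega_t)\le\frac{\E(W_{t-1-L}1_{\Omega_{t-1-L}})}{B\lambda_t^2}\le\frac{4^{L+1}w}{B}=\frac{\delta}{2T},
\]
and likewise $\pr(\Omega_T\cap\{W_T>2w\lambda^2/\delta\})\le\delta/2$. So with probability at least $1-\delta$, the event $\Omega_T$ occurs and $W_T\le2w\lambda^2/\delta$. Then $R_T$ is $T$-regular, and Lemmas~\ref{lem:basic} and~\ref{lem:path} give the error bound.

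On the same event each fit flags at most $m/100$ terms, so every candidate set has $O(Tmp)$ members. There are $2T+1$ fits, each with at most $TN$ updates, and an update costs $O(nTmp)$ operations. Finally $N\lesssim T$, because $4^L\le m\le n\le2^T$. \qed

\section{Proof of Theorem~\ref{thm:groups}}
Expanding the definition of $P_v$ gives $P_v(\mb z+\mbb\mu)=\sum_{w\subseteq v}\mbb\mu^wP_{v\setminus w}(\mb z)$. In a group with mean perturbation $\mbb\mu$ and design matrix $\mb X$, the centred signal is therefore $\mb X\mbb\beta$, where
\[
\mbb\beta=\sum_w\mbb\mu^w\,\mb a^w,\qquad a_u^w=\begin{cases}a_{u\cup w}&\text{if }u\cap w=\emptyset\text{ and }u\cup w\in S^*,\\0&\text{otherwise.}\end{cases}
\]
Here $u$ ranges over terms and $w$ over sets of variables, including the empty set. Each $\mb a^w$ is supported on $S^*$. The variables $\mbb\mu^w$ are orthogonal, with second moments $\rho^{2|w|}$.

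Every $A_t$ is closed under taking non-empty subsets and has at most $K\ell$ members. For such a set $A$, write $D=S^*\setminus A$ and $M=16d\kappa^4$, and define
\[
G_i(u)=\sum_{|w|=i}(a_u^w)^2,\qquad E_i=\sum_{u\in D}G_i(u),\qquad\Phi(A)=\sum_{i=0}^{d-1}M^iE_i .
\]
Note that $E_d=0$, that $\Phi(\emptyset)\lesssim\|\mb a\|_2^2$, and that
\begin{equation}\label{eq:phi}
\sum_{v\in D}a_v^2\le\E\|\mbb\beta_D\|_2^2=\sum_i\rho^{2i}E_i\le\Phi(A).
\end{equation}
Let $\mb P^A$ be the projection on to the span of $\mb X_A$, and put $\mbb\Sigma=\mb X_D^T(\mb I-\mb P^A)\mb X_D/n_0$. Since $\mb b^T\mbb\Sigma\mb b$ is the minimum of $\|\mb X_D\mb b+\mb X_A\mb b'\|_{n_0}^2$ over $\mb b'$, condition B1 shows that the eigenvalues of $\mbb\Sigma$ lie in $[1/\kappa,\kappa]$.

\begin{lem}\label{lem:border}
Let $i$ maximise $M^iE_i$, and put $H(u)=\sum_{|w|=i}(\mbb\Sigma\mb a_D^w)_u^2$. Then the set
\[
V=\{u\in D\cap\mathcal I(A):H(u)\ge G_i(u)/(16\kappa^2)\}
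\]
satisfies $M^i\sum_{u\in V}G_i(u)\ge\Phi(A)/(4d\kappa^4)$.
\end{lem}
\begin{proof}
We may assume that $E_i>0$. The eigenvalue bounds and the Cauchy--Schwarz inequality give
\begin{equation}\label{eq:GH}
\sum_{u\in D}H(u)\le\kappa^2E_i,\qquad\sum_{u\in D}\sqrt{G_i(u)H(u)}\ge\sum_{|w|=i}(\mb a_D^w)^T\mbb\Sigma\mb a_D^w\ge E_i/\kappa.
\end{equation}
If $u\in D\setminus\mathcal I(A)$, then deleting some element of $u$ leaves a term $u'\in D$. Each summand $a_v^2$ of $G_i(u)$ is also a summand of $G_{i+1}(u')$, and a given pair $(u',v)$ arises from at most $d$ terms $u$. Hence
\[
\sum_{u\in D\setminus\mathcal I(A)}G_i(u)\le dE_{i+1}\le dE_i/M=E_i/(16\kappa^4).
\]
By Cauchy--Schwarz, these terms contribute at most $E_i/(4\kappa)$ to $\sum_u\sqrt{G_i(u)H(u)}$. The terms with $H(u)<G_i(u)/(16\kappa^2)$ also contribute at most $E_i/(4\kappa)$. So $V$ contributes at least $E_i/(2\kappa)$, by \eqref{eq:GH}. A further application of Cauchy--Schwarz gives $\sum_{u\in V}G_i(u)\ge E_i/(4\kappa^4)$. Finally, $M^iE_i\ge\Phi(A)/d$.
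\end{proof}

\paragraph{Proof of Theorem~\ref{thm:groups}.}
Condition on the groups before $t$. This fixes $A=A_{t-1}$, and with it the $i$ and $V$ of Lemma~\ref{lem:border} for the design of group $t$. The intercept and the monomials in $A$ span the same space as the intercept and the columns of $\mb X_A$. For $v\in\mathcal I(A)$, the vector of values of $\mb x^v$ differs from $\mb X_v$ by a member of that space. The algorithm therefore ranks the candidates by $|g_v+\zeta_v|$, where
\[
g_v=\mb X_v^T(\mb I-\mb P^A)\mb X_D\mbb\beta_D/n_0,\qquad\zeta_v=\mb X_v^T(\mb I-\mb P^A)\mbb\varepsilon/n_0 .
\]
Each $\zeta_v$ is centred Gaussian with variance at most $\kappa\sigma^2/n_0$. So $\zeta_*=\max_v|\zeta_v|$ has $\E\zeta_*^2\lesssim\sigma^2\log(p)/n_0$.

By B1, the sum of $g_v^2$ over any $\ell$ terms is at most $\kappa^2\|\mbb\beta_D\|_2^2$. A candidate $u$ that is not selected is outranked by $\ell$ others, and so $(g_u+\zeta_u)^2\le2\kappa^2\|\mbb\beta_D\|_2^2/\ell+2\zeta_*^2$. For such $u$,
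\[
g_u^2\le\Xi:=4\kappa^2\|\mbb\beta_D\|_2^2/\ell+6\zeta_*^2 .
\]

For $u\in V$, the variable $g_u=\sum_w\mbb\mu^w(\mbb\Sigma\mb a_D^w)_u$ is a multilinear polynomial in $\mbb\mu$ of degree less than $d$, and
\[
\E g_u^2\ge\rho^{2i}H(u)\ge\rho^{2d-2}G_i(u)/(16\kappa^2).
\]
We use Bonami's lemma \citep[Section 9.1]{OD}. It states that a multilinear polynomial $g$ of degree at most $d$ in independent symmetric variables with kurtosis at most $9$ has $\E g^4\le9^d(\E g^2)^2$. By the Paley--Zygmund inequality, the event $F_u=\{g_u^2\ge\E g_u^2/2\}$ thus has probability at least $9^{-d}/4$. On $F_u$, either $u$ is selected or $G_i(u)\le32\kappa^2\rho^{2-2d}\Xi$. Hence
\[
G_i(u)1\{u\in A_t\}\ge G_i(u)1_{F_u}-32\kappa^2\rho^{2-2d}\Xi .
\]
Multiply by $M^i$, sum over $u\in V$ and take expectations. By Lemma~\ref{lem:border} and \eqref{eq:phi},
\[
\Phi(A)-\E\Phi(A_t)\ge2c_4\Phi(A)-c\,s\rho^{2-2d}\bigg\{\frac{\Phi(A)}{\ell}+\frac{\sigma^2\log p}{n_0}\bigg\},
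\]
where $c_4=9^{-d}/(32d\kappa^4)$ and $c$ depends only on $\kappa$ and $d$. Taking $c_3=c/c_4$ and removing the conditioning,
\[
\E\Phi(A_t)\le(1-c_4)\E\Phi(A_{t-1})+c_4\sigma^2\ell\log(p)/n_0 .
\]
It follows that $\E\Phi(A_{K-1})\lesssim e^{-c_4K}\|\mb a\|_2^2+\sigma^2\ell\log(p)/n_0$.

Group $K$ is independent of $A_{K-1}$. The final least squares fit has squared bias at most $\kappa\|\mbb\beta_D\|_2^2$, and at most $K\ell$ degrees of freedom. The theorem now follows from \eqref{eq:phi}. \qed

\section{Proof of Theorem~\ref{thm:lower}}
Write $\{j,k\}$ for the first of the $s_0$ pairs, and let $F$ be the event that $\tilde\beta_{\{j,k\}}\ne0$. It suffices to show that $\pr(F)\to0$. Indeed, the pairs are exchangeable, so Markov's inequality then shows that at least half of them are estimated by zero, with probability tending to one. Suppose instead that $\pr(F)\ge a>0$ for infinitely many $p$.

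Let $\pr_0$ be the model in which the term $\theta x_{ij}x_{ik}$ of each response is replaced by $\theta U_{ij}U_{ik}$. This changes each conditional mean by at most $2\theta\rho\le2c\sigma\sqrt{\log(p)/n}$. Conditionally on the signs, the means and the pairs, the Gaussian likelihood ratio $d\pr/d\pr_0$ therefore has second moment at most $p^{4c^2}\le p^{\gamma/4}$ under $\pr_0$. By Cauchy--Schwarz,
\[
\pr_0(F)\ge a^2p^{-\gamma/4}.
\]

We now simulate $\pr_0$ from a light bulb instance. Randomly permute its coordinates, and let $\{j,k\}$ be the resulting unknown pair. Choose a uniformly random set $J$ of coordinates. With probability $1/2$, whatever the pair, $J$ contains exactly one of $j$ and $k$. Suppose that this happens.

The variable $Y^0=\theta U_jU_k+\varepsilon$ is an equal mixture of $N(\theta,\sigma^2)$ and $N(-\theta,\sigma^2)$. Given $Y^0$, the vector $\mb U$ has mass function $2^{-p}(1+bU_jU_k)$, where $b=\tanh(\theta Y^0/\sigma^2)$. For each of the $n$ observations, draw $Y^0$ from the mixture, and give up if $|b|>r$. With probability $|b|/r$, take a light bulb sample and multiply its coordinates in $J$ by $\sgn(b)$. Otherwise take a uniform vector of signs. This produces the required conditional law. Since $\theta/\sigma\le r/(4\sqrt{\log p})$, the probability of giving up at any point is at most $p^{-2}$ for large $p$.

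Next draw $\mbb\mu$ and $s_0-1$ uniformly random disjoint pairs, and add their terms to the responses. These pairs avoid $\{j,k\}$ except with probability at most $4s_0/p$. The simulated data are thus within total variation distance $p^{-2}+4s_0/p=o(p^{-\gamma/4})$ of $\pr_0$. Allowing for the choice of $J$, the estimator lists the unknown pair with probability at least $a^2p^{-\gamma/4}/4$.

Repeat the whole procedure independently $\lceil p^{\gamma/3}\rceil$ times, undoing the permutation each time. This takes time $O(p^{1+5\gamma/6})$, and the unknown pair is listed with probability tending to one along our sequence of $p$. By Hoeffding's inequality, it is then identified with probability tending to one as the listed pair with the largest empirical correlation in $O(r^{-2}\log p)$ new samples. The total time is $O(p^{1+\gamma})$, which contradicts the hypothesis. \qed

\end{document}
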